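\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{A short proof of the uniform in time truncation bound for
inhomogeneous birth and death processes with additional transitions
from and to origin}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract.}
This paper deals with inhomogeneous birth and death processes with
bounded intensities which can also jump from the origin to any state
and from any state to the origin. Assuming an exponential ergodicity
condition in a weighted $l_1$-norm, Zeifman, Korotysheva, Satin,
Razumchik, Korolev and Shorgin bounded, uniformly in time, the
distance between the distributions of such a process and of its
finite truncation with the same initial distribution. We deduce their
bound from one scalar differential inequality for the coordinatewise
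minimum of the two distributions. No logarithmic norms, Cauchy
operators or preliminary moment estimates are needed. The assumptions
are the same and the resulting bound is smaller. Two numerical
examples are included.

\section{Introduction}

The object of this paper is a continuous-time Markov chain $X(t)$,
$t\ge0$, on $\{0,1,2,\dots\}$ with time-dependent intensities. A state
$i>0$ is left for $i+1$, $i-1$ and $0$ with intensities
$\lambda_i(t)$, $\mu_i(t)$ and $\beta_i(t)$. The origin is left for
$i>0$ with intensity $r_i(t)$. Such chains describe queues with
catastrophes and with bulk arrivals to the empty system, see
\cite{cr,zl,z15}.

To compute the distribution of $X(t)$ one truncates the state space
to $\{0,\dots,N\}$. Since the limiting regime is of interest, the
error bound should not grow with $t$. Bounds of this kind were found
in \cite{z14} for ordinary birth and death processes and in
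\cite{ztvp} for wider classes of weakly ergodic chains. For stationary
distributions of homogeneous chains, truncation bounds under drift
conditions are given in \cite{tw,mas}. The process $X(t)$ with
$\beta_i$ independent of $i$ was studied in \cite{z15}. The uniform
bound for state-dependent $\beta_i$, without exponential decay of
$r_i$, is the main result (Theorem~3) of \cite{z16}. It assumes
bounded intensities and an exponential ergodicity condition in a
weighted norm. Truncations of related processes were considered later
in \cite{z17,ukz,uszk}.\footnote{All references to statements and
formulas of \cite{z16} are to its arXiv version. The full texts of the
journal version and of \cite{z17,ukz,uszk} were not consulted.}

The only derivation of this bound known to us is the perturbation
argument of \cite{z16}. It estimates a Cauchy operator in two
different spaces by the logarithmic norm, and bounds a weighted moment
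of the truncated process in order to control the probability of the
state $N$. It then computes the difference of the two intensity
matrices and inserts these estimates into the variation of constants
formula.

Here all these steps are replaced by two elementary ones. First, the
minimum of the two distributions satisfies the first $N+1$ Kolmogorov
equations, suitably written, as inequalities. Second, one linear
combination of these inequalities is a closed scalar inequality, and
its solution bounds the error. The outcome, under the same
assumptions, is the bound of \cite{z16} with one of its two terms
removed and with a factor at least $1$ removed from the other.

The ingredients are not new. The form (\ref{split}) of the Kolmogorov
system, the weights and the rates $\beta_*$, $\beta_{**}$ come from
\cite{z15,z16}. Measuring a distance by the mass missing from a
minorant is the basis of the coupling method \cite{lin}. It is also
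the basis of the finite state projection \cite{mk}, whose error bound
is non-decreasing in time \cite[Theorem 2.5]{ktsb}. That the minimum
of two supersolutions is a supersolution is classical in potential
theory. Giving the missing mass the boundary value of a Lyapunov
function is the idea behind supermartingale estimates of exit
probabilities \cite{ku}. Our contribution is to combine these ideas in
the function (\ref{v}) below. No result of these works is used in the
proofs.

Section 2 fixes the notation. Section 3 recalls, with a proof, the
ergodicity bounds of \cite{z16}. Section 4, which does not depend on
Section 3, contains the proof of the truncation bound. It also gives a
bound for the mean, which corrects a constant in Corollary~2 of
\cite{z16}. Examples are treated in Section 5, and Section 6
concludes.

\section{Description of the birth and death process}

Let $A(t)=(a_{ji}(t))_{j,i\ge0}$ be the transposed intensity matrix
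of $X(t)$. Its non-zero off-diagonal entries are among
\[
a_{i0}=r_i,\quad a_{i+1,i}=\lambda_i\quad(i\ge1),\qquad
a_{i-1,i}=\mu_i,\quad a_{0i}=\beta_i\quad(i\ge2),
\]
and $a_{01}=\mu_1+\beta_1$, and each column sums to zero. The
argument $t$ is often omitted. Relations involving intensities or
derivatives are understood to hold for almost all $t$. As in
\cite{z16}, the intensities are non-negative and locally integrable,
and
\[
|a_{ii}(t)|\le L<\infty\qquad\mbox{for all } i .
\]
We write $\|\cdot\|$ for the $l_1$-norm. The distribution
${\bf p}(t)=(p_0(t),p_1(t),\dots)^T$ of $X(t)$ is the unique solution
in $l_1$ of the forward Kolmogorov system ${\bf p}'=A{\bf p}$ with the
given initial value (see \cite{DK}). It is a stochastic vector with
locally absolutely continuous coordinates. The mean of $X(t)$ given
$X(0)=k$ is denoted by $E(t,k)$.

Put $\beta_*=\inf_{i\ge1}\beta_i$, so that $0\le\beta_*\le L$. Let
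$A^*=(a^*_{ji})$ be obtained from $A$ by subtracting $\beta_*$ from
every entry of row $0$, and let ${\bf g}=(\beta_*,0,0,\dots)^T$. Then
\begin{equation}\label{split}
A{\bf x}=A^*{\bf x}+{\bf g}\qquad
\mbox{for every stochastic vector } {\bf x}.
\end{equation}
The off-diagonal entries of $A^*$ are non-negative, and its columns
sum to $-\beta_*$.

Fix weights $1=d_0\le d_1\le\dots$, write
$\|{\bf x}\|_{1D}=\sum_jd_j|x_j|$, and put
\begin{equation}\label{bss}
\beta_{**}
=\inf_i\Big(|a^*_{ii}|-\sum_{j\ne i}\frac{d_j}{d_i}\,a^*_{ji}\Big)
=\beta_*-\sup_i\sum_{j\ne i}\Big(\frac{d_j}{d_i}-1\Big)a^*_{ji}.
\end{equation}
The last sum is non-negative for $i=0$. Hence, for all $i$,
\begin{equation}\label{col}
\sum_ja^*_{ji}=-\beta_*,\qquad
\sum_jd_ja^*_{ji}\le-\beta_{**}d_i,\qquad
\beta_{**}\le\beta_* .
\end{equation}
Throughout, $\beta_{**}$ is assumed to be locally integrable; it may
change sign. Since it is measurable and bounded above, this assumption
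holds automatically under condition (\ref{exp}) below.

\section{Ergodicity bounds}

The bounds of this section are Theorems 1 and 2 of \cite{z16} and are
included for completeness. As in \cite{z20}, we differentiate a
weighted norm.

Let ${\bf u}={\bf p}^*-{\bf p}^{**}$ be the difference of two
stochastic solutions of the Kolmogorov system. By (\ref{split}),
${\bf u}'=A^*{\bf u}$, and therefore $|u_j|'\le\sum_ia^*_{ji}|u_i|$.
Take $K\ge1$ and $h_j=\min(d_j,K)$. Bounding every $h_j$ by $d_j$ if
$d_i\le K$, and by $K$ otherwise, we get from (\ref{col}) that
$\sum_jh_ja^*_{ji}\le-\beta_{**}h_i$. The $h_j$ are bounded and
$\sum_j|a^*_{ji}|\le3L$, so termwise summation is allowed and gives
\[
\Big(\sum_jh_j|u_j|\Big)'\le-\beta_{**}\sum_jh_j|u_j| .
\]
Integrate and let $K\to\infty$. Since $\beta_{**}=\beta_*$ for the
weights $d_j\equiv1$, we have proved both of the following bounds.

\begin{theorem}\label{t1}
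For all initial distributions ${\bf p}^*(0)$, ${\bf p}^{**}(0)$ and
all $t\ge0$,
\begin{align*}
\|{\bf p}^*(t)-{\bf p}^{**}(t)\|
&\le 2e^{-\int_0^t\beta_*(\tau)\,d\tau},\\
\|{\bf p}^*(t)-{\bf p}^{**}(t)\|_{1D}
&\le e^{-\int_0^t\beta_{**}(\tau)\,d\tau}\,
\|{\bf p}^*(0)-{\bf p}^{**}(0)\|_{1D}.
\end{align*}
\end{theorem}

\section{Truncation bounds}

Let $X_N(t)$ be the chain on $\{0,\dots,N\}$ obtained by suppressing
all jumps to states above $N$. Let ${\bf y}_N=(y_0,y_1,\dots)^T$ be
its distribution, with $y_j=0$ for $j>N$, and let
${\bf y}_N(0)={\bf p}(0)$. In \cite{z16} it is assumed that, for some
positive $M,a,M_1,a_1$ and all $0\le s\le t$,
\begin{equation}\label{exp}
e^{-\int_s^t\beta_*(\tau)\,d\tau}\le Me^{-a(t-s)},\qquad
e^{-\int_s^t\beta_{**}(\tau)\,d\tau}\le M_1e^{-a_1(t-s)} .
\end{equation}
Let $\theta\ge\sup_t\beta_*(t)$, and let $R_{N+1}$ be an upper bound
for $\sum_{n>N}r_n(t)$. Theorem~3 of \cite{z16}, which we are going to
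prove, states that for all $t\ge0$
\begin{equation}\label{old}
\|{\bf p}(t)-{\bf y}_N(t)\|\le\frac{MR_{N+1}}{a}
+\frac{2MM_1L}{a\,d_N}
\Big(\frac{\theta}{a_1}+e^{-a_1t}\|{\bf p}(0)\|_{1D}\Big).
\end{equation}

\medskip
\noindent{\it Step 1: the minimum of the two distributions.}
For $j\le N$ we have $p_j'=(A{\bf p})_j$ and
$y_j'=(A{\bf y}_N)_j+y_j\sum_{n>N}a_{nj}$. By (\ref{split}), both
${\bf x}={\bf p}$ and ${\bf x}={\bf y}_N$ satisfy
\begin{equation}\label{super}
x_j'\ge\sum_ia^*_{ji}x_i+g_j,\qquad 0\le j\le N .
\end{equation}
So does the vector ${\bf z}$ with the locally absolutely continuous
coordinates $z_j=\min(p_j,y_j)$. Indeed, fix $j$ and a time $t>0$ at
which $p_j,y_j,z_j$ are differentiable, and choose
${\bf x}\in\{{\bf p},{\bf y}_N\}$ with $x_j(t)=z_j(t)$. The function
$x_j-z_j\ge0$ vanishes at $t$, so $x_j'(t)=z_j'(t)$. On the right of
(\ref{super}), replacing ${\bf x}$ by ${\bf z}$ preserves the term
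$i=j$ and does not increase the others.

\medskip
\noindent{\it Step 2: a scalar inequality.}
Since $|p_j-y_j|=p_j+y_j-2z_j$ and $z_j=0$ for $j>N$,
\[
\varepsilon:=\tfrac12\|{\bf p}-{\bf y}_N\|=1-\sum_{j\le N}z_j .
\]
Put $K=d_{N+1}$ and
\begin{equation}\label{v}
v=K\varepsilon+\sum_{j\le N}d_jz_j=K-\sum_{j\le N}(K-d_j)z_j .
\end{equation}
The numbers $K-d_j$ are non-negative for $j\le N$ and non-positive
for $j>N$. So for $i\le N$, by (\ref{col}),
\[
\sum_{j\le N}(K-d_j)a^*_{ji}\ \ge\ \sum_{j\ge0}(K-d_j)a^*_{ji}
\ \ge\ \beta_{**}d_i-K\beta_* .
\]
Adding the inequalities (\ref{super}) for ${\bf z}$ with the
coefficients $K-d_j$, and then using $\beta_{**}\le\beta_*$, we get
\begin{align*}
v'&\le\sum_{i\le N}(K\beta_*-\beta_{**}d_i)z_i-(K-1)\beta_*\\
&=\beta_*-\beta_*K\varepsilon-\beta_{**}\sum_{i\le N}d_iz_i
\ \le\ \beta_*-\beta_{**}v .
\end{align*}
As $v(0)=\|{\bf p}(0)\|_{1D}$, integration gives
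$K\varepsilon(t)\le v(t)\le V(t)$, where
\begin{equation}\label{V}
V(t)=e^{-\int_0^t\beta_{**}(\tau)\,d\tau}\|{\bf p}(0)\|_{1D}
+\int_0^t\beta_*(s)\,e^{-\int_s^t\beta_{**}(\tau)\,d\tau}\,ds .
\end{equation}

\medskip
It remains to compare constants. The second condition in (\ref{exp})
gives $V(t)\le M_1\big(\theta/a_1+e^{-a_1t}\|{\bf p}(0)\|_{1D}\big)$.
The first gives $e^{-Lt}\le Me^{-at}$ for all $t\ge0$, so that $M\ge1$
and $a\le L$. Hence $1/d_{N+1}\le ML/(a\,d_N)$. Since $R_{N+1}\ge0$,
the main result is proved.

\begin{theorem}\label{t2}
Let the intensities be bounded as in Section 2, let $\beta_{**}$ be
locally integrable, and let ${\bf p}(0)={\bf y}_N(0)$. Then for all
$t\ge0$
\begin{equation}\label{main}
\|{\bf p}(t)-{\bf y}_N(t)\|\le\frac{2V(t)}{d_{N+1}} .
\end{equation}
If (\ref{exp}) holds, then for all $t\ge0$
\begin{equation}\label{new}
\|{\bf p}(t)-{\bf y}_N(t)\|\le\frac{2M_1}{d_{N+1}}
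\Big(\frac{\theta}{a_1}+e^{-a_1t}\|{\bf p}(0)\|_{1D}\Big),
\end{equation}
and in particular (\ref{old}) holds.
\end{theorem}

\noindent{\bf Remark 1.}
In formula (29) of \cite{z16} a factor $2$ in front of
$\sum_{n>N}r_n$ is dropped, and $e^{-a_1\tau}$ is replaced by the
smaller $e^{-a_1t}$ before the integration over $\tau\le t$.
Theorem~\ref{t2} shows that (\ref{old}) is nevertheless true exactly
as printed there.

\medskip
We turn to the mean. Let $X(0)=X_N(0)=k\le N$, let $E_N(t,k)$ be the
mean of $X_N(t)$, and put $S_N=\sup_{i\ge1}i/d_{N+i}$. The vectors
${\bf p}-{\bf z}$ and ${\bf y}_N-{\bf z}$ are non-negative and have
mass $\varepsilon$. Therefore
\[
\sum_{j\le N}d_jp_j\le v\le V,\qquad
\Big|\sum_j\min(j,N)(p_j-y_j)\Big|\le N\varepsilon .
\]
The first inequality holds for every $N\ge k$, and $V$ does not depend
on $N$. So $\|{\bf p}\|_{1D}\le V$ and
$\sum_{j>N}(j-N)p_j\le S_NV$. Adding this to the second inequality
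yields the next statement.

\begin{corollary}\label{c1}
Under the assumptions of the first part of Theorem~\ref{t2}, for
$k\le N$ and $t\ge0$,
\[
|E(t,k)-E_N(t,k)|\le\Big(\frac{N}{d_{N+1}}+S_N\Big)V(t),
\]
where $\|{\bf p}(0)\|_{1D}=d_k$ in (\ref{V}). If (\ref{exp}) holds,
$V(t)$ may be replaced by $M_1(\theta/a_1+e^{-a_1t}d_k)$.
\end{corollary}

\noindent{\bf Remark 2.}
Corollary 2 of \cite{z16} bounds the same difference by
\begin{equation}\label{oldmean}
\frac{NMR_{N+1}}{a}+\Big(\frac{2NMM_1L}{a\,d_N}+S_N\Big)
\Big(\frac{\theta}{a_1}+e^{-a_1t}d_k\Big).
\end{equation}
Corollary~\ref{c1} implies this with $M_1S_N$ in place of $S_N$,
which is also the coefficient given by formulas (24) and (31) of
\cite{z16}. Without the factor $M_1$ the bound is false. To see this,
let $\lambda_i=\mu_i=0$ and $\beta_i=1$. Fix $m\ge200$, let $r_m$ be
the indicator of $[0,1]$, and let $r_n=0$ for $n\ne m$. Take
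$d_i=4\max(1,i/m)$ for $i\ge1$, $N=1$ and $k=0$. Then
$\beta_{**}=1-3r_m$ and $S_1=m/4$, and one can take
$M=a=a_1=\theta=L=R_2=1$ and $M_1=e^3$. The truncated chain stays at
$0$, while $p_m'=1-2p_m$ on $[0,1]$. At $t=1$ the means thus differ by
$m(1-e^{-2})/2>0.43m$, whereas (\ref{oldmean}) is less than
$0.35m+15<0.43m$.

\section{Examples}

Consider the three-server queue of \cite[Section 5.1]{z16}, initially
empty:
\begin{gather*}
\lambda_n(t)=\lambda(t)=1+\sin2\pi t,\qquad
\mu_n(t)=\min(n,3)(1-\sin2\pi t),\\
\beta_n(t)=2+\cos2\pi t+\frac1n,\qquad r_n(t)=c_n\lambda(t).
\end{gather*}
Suppose that the weights satisfy
\begin{equation}\label{w}
d_{n+1}\le2d_n\quad\mbox{for all } n,\qquad
\sum_{n\ge1}c_n(d_n-1)\le1 .
\end{equation}
Dropping the non-positive terms with $j<i$ from the last sum in
(\ref{bss}) gives
$\beta_{**}\ge\beta_*-\lambda=1+\cos2\pi t-\sin2\pi t$. So one can
take $\theta=3$, $a_1=1$ and $M_1=e^{\sqrt2/\pi}$, and then
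$V(t)\le4M_1<6.3$ for all $t\ge0$.

\medskip
\noindent{\bf Example 1.}
Let $c_n=4^{-n}$ and $d_n=2^n$. The sum in (\ref{w}) equals $2/3$. For
$N=30$ we have $S_N=2^{-31}$, and for all $t\ge0$
\[
\|{\bf p}(t)-{\bf y}_N(t)\|\le6\cdot10^{-9},\qquad
|E(t,0)-E_N(t,0)|\le10^{-7}.
\]
For the same $N$ and $t\in[10,11]$, the values reported in \cite{z16}
are $10^{-7}$ and $3\cdot10^{-6}$.

\medskip
\noindent{\bf Example 2.}
Let $c_n=n^{-10}$. Almost as in \cite{z16}, take $d_n=(3/2)^n$ for
$n\le100$ and $d_n=(3/2)^{100}n/100$ for $n>100$. The first term of
the sum in (\ref{w}) is $0.5$. On $2\le n\le100$ the sequence $c_nd_n$
is log-convex, so it is largest at an endpoint and is below $0.0041$.
The terms with $n>100$ total at most
$(3/2)^{100}/(8\cdot100^{9})<0.06$. Hence (\ref{w}) holds. For $N=55$
we have $d_{56}>7.2\cdot10^9$ and $S_N\le2/d_{56}$, and for all
$t\ge0$
\[
\|{\bf p}(t)-{\bf y}_N(t)\|\le2\cdot10^{-9},\qquad
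|E(t,0)-E_N(t,0)|\le5\cdot10^{-8}.
\]
For the same $N$ and $t\in[17,18]$, the values reported in \cite{z16}
are $3\cdot10^{-8}$ and $2\cdot10^{-6}$.

\section{Conclusion}

Under the assumptions of \cite{z16}, the truncation bound (\ref{old})
and its sharper form (\ref{new}) follow from the single inequality
$v'\le\beta_*-\beta_{**}v$. The birth and death structure plays no
role in the argument. Theorem~\ref{t2} therefore holds, with the same
assumptions and proof, for any chain on $\{0,1,2,\dots\}$ with bounded
intensities which jumps from each positive state to $0$ with intensity
at least $\beta_*(t)$. It also holds if the jumps above $N$ are
redirected to arbitrary states of $\{0,\dots,N\}$ instead of being
suppressed, because this preserves (\ref{super}). The method gives
nothing uniform in time when $\beta_*\equiv0$, and it would be
interesting to find an equally short argument for that case.

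\end{document}
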